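\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

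\title{Props Where Due: A Peskun Theorem for\\ Multiproposal Markov Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one proposal per step, Peskun's theorem singles out the Metropolis rule as the best choice for every target. With $p$ proposals no rule has this property. We show that optimality for every target returns, up to an absolute constant, once the cloud of proposals may be enlarged. Tjelmeland's convolutional algorithm, run with two step sizes and $p^{O(\log p)}$ proposals, dominates in Dirichlet form every reversible algorithm that selects among $p$ Gaussian random walk or preconditioned Crank--Nicolson proposals of a given step size. The target density is arbitrary, the state space may be infinite dimensional, and the competing selection rule may use complete knowledge of the target.

We also show that one convolutional step with $e^{O(T)}$ proposals is worth $T$ Metropolis steps on every target whose acceptance probability is bounded below, with a similar result for $T$ steps of any $p$-proposal method. The number of proposals in the first result is optimal up to the constant in the exponent, already for a standard Gaussian target, and so is its growth in $T$. Multiple-try Metropolis with density-based weights has no such universality, whatever the number of tries.
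\end{abstract}

\begin{small}
\setcounter{tocdepth}{1}
\tableofcontents
\end{small}

\section{Introduction}

A multiproposal Markov chain Monte Carlo algorithm draws a cloud of candidate points, evaluates the target at all of them in parallel, and moves to one. There are many ways to do this while preserving the target. Multiple-try Metropolis \cite{LLW00,GMZ23} chooses a candidate by weights and then accepts or rejects it. The convolutional algorithm \cite{Tje04,GHKM24} first draws a centre and then builds the cloud around that centre. Glatt-Holtz, Holbrook, Krometis and Mondaini \cite{GHKM26} recently organized these methods, and several new ones, by computing their limits as the number $p$ of proposals tends to infinity. Two questions from their paper motivate this one. How much does the benefit of a large cloud depend on the design of the algorithm, and in particular on the choice between the multiple-try and convolutional structures? And what do the $p=\infty$ kernels say about the limits of finite clouds?

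For $p=1$ the question of design has a complete answer. Among reversible rules with a given proposal, the Metropolis rule has the largest Dirichlet form for every target \cite{Pes73,Tie98}. For $p\ge2$ no selection rule is uniformly best \cite{Tje04}, and most analyses treat one algorithm under assumptions on the target. Examples are scaling limits for product measures \cite{BDM12,GMZ23}, comparisons with an ideal chain under conditions on the importance weights \cite{ALV18,CPW25}, and mixing bounds for preconditioned methods \cite{CGMS26}.

The closest earlier result is due to Pozza and Zanella \cite{PZ25}. They prove that, for any target and any reversible selection rule, $p$ proposals increase the Dirichlet form of the Metropolis kernel by a factor of at most $p$. They also show that the gain in spectral gap is only polylogarithmic for well-conditioned log-concave targets. On rough or multimodal targets a gain of order $p$ can be available, for example when one proposal in $p$ crosses between two modes. Their bound does not say which algorithm collects such a gain, or whether one algorithm can do so for all targets.

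\subsection*{Overview of Main Results}

We consider targets
\begin{equation}\label{eq:target}
\mu(dx)=\pi(x)\,\mu_0(dx),
\end{equation}
where $\mu_0$ is Lebesgue measure on $\RR^d$ or a Gaussian measure on a Hilbert space. The density $\pi$ is only assumed to be measurable. Write $Q_t$ for the Gaussian random walk proposal with variance parameter $t$ in the first case, and for the preconditioned Crank--Nicolson (pCN) proposal in the second. Our competitors form the class $\cK(p,s)$ of all $\mu$-reversible kernels that select among $p$ proposals, each with law $Q_s$. We compare them with Algorithm~\ref{alg:main}, which is the convolutional algorithm with a step size chosen by a coin toss.

\begin{algorithm}[H]
\caption{The convolutional algorithm with two step sizes, $P^\star$}\label{alg:main}
\begin{algorithmic}[1]
\State Fix $s>0$, integers $k\ge2$ and $N\ge1$, and an initial state $x^{(0)}$.
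\For{$i\ge0$}
\State Set $t=s$ or $t=ks$, each with probability $1/2$.
\State Draw a centre $z\sim Q_{t/2}(x^{(i)},\cdot)$.
\State Draw $y_1,\dots,y_N$ independently from $Q_{t/2}(z,\cdot)$ and put $y_0=x^{(i)}$.
\State Set $x^{(i+1)}=y_j$ with probability $\pi(y_j)/\sum_{l=0}^N\pi(y_l)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Our main result, Theorem~\ref{thm:main}, states that with $k\asymp\log p$ and $N=p^{O(\log p)}$ the Dirichlet forms satisfy
\begin{equation}\label{eq:headline}
\cE_K(f)\le C\,\cE_{P^\star}(f)\qquad\text{for every target $\mu$, every $K\in\cK(p,s)$ and every $f\in L^2(\mu)$},
\end{equation}
where $C$ is an absolute constant. With polynomially many proposals, $C$ is replaced by an arbitrarily small power of $p$. So any gain that some selection rule achieves on some target is also achieved by one fixed algorithm, which makes a single round of density evaluations per step and whose parameters do not depend on the target.

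Theorem~\ref{thm:T} shows that a larger cloud replaces many steps. If the Metropolis acceptance probability is at least $a$, then one step of $P^\star$ with $N=(8/a)^{O(T(1+\log p))}$ is worth $T$ steps of any $K\in\cK(p,s)$. For $p=1$ this gives a speed-up of order $\log N$ over Metropolis, with no convexity assumption and no dependence on the dimension beyond $a$. Pre-fetching \cite{Bro06} obtains a logarithmic speed-up by enumerating the future of the Metropolis chain. Our result shows that the unstructured cloud of Algorithm~\ref{alg:main} does as well. At $N=\infty$ the condition on $a$ disappears (Theorem~\ref{thm:ideal}), so the limiting convolutional kernel of \cite{GHKM26} bounds the performance of the whole class $\cK(p,s)$.

Two negative results complete the picture. By Theorem~\ref{thm:lower}, no algorithm based on random walk proposals satisfies \eqref{eq:headline} with $p^{o(\log p)}$ of them, and the dependence on $T$ is optimal too. By Proposition~\ref{prop:mtm}, multiple-try Metropolis with density-based weights violates \eqref{eq:headline} by a factor of order $\sqrt p$, for any number of tries and any choice of step sizes. In this sense the comparison between the two families is one-sided. Our constants are large and have not been optimized, so these results describe how the algorithms scale and are not tuning recommendations.

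The proofs follow the comparison method of Diaconis and Saloff-Coste \cite{DS93,DS96}, in which the moves of one chain are routed through another and a function is compared with a local average of itself. Since nothing is assumed about $\pi$, all regularity must come from the proposals. We obtain it from Gaussian hypercontractivity, its reverse form, and Gaussian isoperimetry.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:ideal} treats $N=\infty$, Section~\ref{sec:finite} treats finite $N$, and Section~\ref{sec:lower} contains the negative results. Section~\ref{sec:outlook} lists open questions. The main text explains the ideas, and complete proofs are given in Appendix~\ref{sec:proofs}.

\section{Preliminaries: Selection Kernels and Dirichlet Forms}\label{sec:prelim}

We treat two settings at once.
\begin{itemize}
\item[(RW)] $X=\RR^d$, $\mu_0$ is Lebesgue measure, and $Q_t(x,\cdot)=\cN(x,t\cC)$ with $\cC$ positive definite.
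\item[(pCN)] $X$ is a separable Hilbert space, $\mu_0=\cN(0,\cC)$, and $Q_t(x,\cdot)=\cN(e^{-t/2}x,(1-e^{-t})\cC)$.
\end{itemize}
In both, $(Q_t)_{t>0}$ is a Markov semigroup that is reversible with respect to $\mu_0$. A \emph{target} is any probability measure \eqref{eq:target} with $\pi:X\to[0,\infty)$ Borel.

\begin{Definition}\label{def:class}
For an integer $p\ge1$ and $s>0$, let $\cK(p,s)$ be the set of $\mu$-reversible Markov kernels $K$ such that
\begin{equation}\label{eq:class}
K(x,A\setminus\{x\})\le p\,Q_s(x,A)\qquad\text{for all $x\in X$ and all Borel $A$.}
\end{equation}
\end{Definition}

\begin{Remark}
By a union bound, \eqref{eq:class} holds whenever the next state is either $x$ or one of $p$ points with marginal law $Q_s(x,\cdot)$. The points may be dependent, and the selection may use any amount of further computation. Thus $\cK(p,s)$ contains multiple-try Metropolis with arbitrary weights, including the two multiple-try pCN methods and the corrected slingshot of \cite{GHKM26}. It also contains antithetic and convolutional schemes. It does not contain biased methods such as the uncorrected slingshot.

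Conversely, if $K\in\cK(p,s)$, then $(I+K)/2$ can be run with $p$ independent proposals. Let $h\le p$ be the density of the left side of \eqref{eq:class} with respect to $Q_s(x,\cdot)$, and let $\theta\le1$ be its mass. Mark each proposal $y$ with probability $h(y)/p$. Some proposal is marked with probability $1-(1-\theta/p)^p\ge\theta/2$, so one can move to the first marked proposal with total probability $\theta/2$.
\end{Remark}

Let $P_t^N$ be the kernel given by lines 4--6 of Algorithm~\ref{alg:main} for a fixed $t$. It is $\mu$-reversible \cite{Tje04,GHKM24}, its proposals have marginal law $Q_t$, and
\[
P^\star=\tfrac12\big(P^N_s+P^N_{ks}\big).
\]
In the setting (pCN), $P_t^N$ is the multiproposal pCN algorithm. Its limit $P_t^\infty$, identified in \cite{GHKM26}, draws $z\sim Q_{t/2}(x,\cdot)$ and then draws $y$ from the law proportional to $\pi(y)Q_{t/2}(z,dy)$. In the setting (RW) this limit is the proximal sampler \cite{LST21,CCSW22}.

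\subsection{Criteria for Efficiency}

Write $\|\cdot\|$ for the norm of $L^2(\mu)$. For a $\mu$-invariant kernel $K$ put
\[
\cE_K(f)=\frac12\iint(f(x)-f(y))^2\,\mu(dx)K(x,dy),\qquad \Gap(K)=\inf_f\frac{\cE_K(f)}{\Var_\mu(f)}.
\]
If $K$ is reversible, the asymptotic variance $\sigma^2(K,\varphi)\in[0,\infty]$ of the ergodic averages of $\varphi\in L^2(\mu)$ satisfies \cite{KV86,Tie98}
\begin{equation}\label{eq:KV}
\sigma^2(K,\varphi)+\Var_\mu(\varphi)=2\sup_f\big\{2\Cov_\mu(\varphi,f)-\cE_K(f)\big\}.
\end{equation}
To measure the progress made in $T$ steps, where $T\ge1$ is an integer, we use
\begin{equation}\label{eq:ET}
\cE_K^{(T)}(f)=\inf_{g\in L^2(\mu)}\big\{\|f-g\|^2+T\,\cE_K(g)\big\}.
\end{equation}
This is the quadratic form of $I-(I+T(I-K))^{-1}$, that is, the Dirichlet form of $K$ run for a geometric number of steps with mean $T$.

\begin{Lemma}\label{lem:conseq}
Let $K$ and $P$ be $\mu$-reversible with $\cE^{(T)}_K\le C\cE_P$. Then $\cE_{K^T}\le4C\cE_P$, and
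\[
\Gap(P)\ge\frac{\min\{1,T\Gap(K)\}}{2C},\qquad
\sigma^2(P,\varphi)\le C\Big(3\Var_\mu(\varphi)+\frac{\sigma^2(K,\varphi)}{T}\Big)\quad\text{for all }\varphi\in L^2(\mu).
\]
\end{Lemma}

\section{The Infinite Proposal Kernel as a Speed Limit}\label{sec:ideal}

We begin with $N=\infty$, where the mechanism is easiest to see.

\begin{Theorem}\label{thm:ideal}
Let $k\ge2T(1+\log p)$. For every target and every $K\in\cK(p,s)$,
\[
\cE_K^{(T)}\le7\,\cE_{P^\infty_{ks}}.
\]
In particular, if $\Gap(P^\infty_{ks})<1/14$, then $\Gap(K)\le14\Gap(P^\infty_{ks})/T$.
\end{Theorem}

Thus a bottleneck for the limiting kernel at step size of order $s\log p$ is a bottleneck for every reversible method with $p$ proposals of step size $s$. The Dirichlet form of the proximal sampler is known to increase with its step size \cite[Proposition 33]{Qin26}. Theorem~\ref{thm:ideal} compares it with other algorithms and gives a rate.

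To see the idea, let $c(z')$ be the conditional mean of $f$ given the centre $z'$ of the long step, and set $g=Q_{ks/2}c$. Split a move $x\to y$ of $K$ into two half steps through a midpoint $z$, and compare both $g(x)$ and $g(y)$ with $u(z)=Q_{(k-1)s/2}c(z)$. Seen from $x$, the midpoint contributes at most a fraction $1/k$ of the variance of $z'$. The selection rule biases the law of the midpoint, but only by a density bounded by $p$. By hypercontractivity this bias costs a factor $\log p$, so $g$ has energy of order at most $(\log p)/k$ times $\cE_{P^\infty_{ks}}(f)$. Reversibility gives the same estimate from the side of $y$. See Appendix~\ref{app:ideal}.

\section{Universality with Finitely Many Proposals}\label{sec:finite}

For a general target, no finite $N$ makes $P_t^N$ close to $P_t^\infty$. The next theorem shows that a finite cloud is nevertheless enough to compete with all of $\cK(p,s)$.

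\begin{Theorem}\label{thm:main}
Let $p,k\ge2$ be integers, let $s>0$ and let $N\ge p^{1000k}$. For every target and every $K\in\cK(p,s)$,
\begin{equation}\label{eq:main}
\cE_K\le1000\,p^{2/k}\,\cE_{P^\star}.
\end{equation}
\end{Theorem}

Taking $k=\lceil2\log p\rceil$ makes $p^{2/k}\le e$, and \eqref{eq:KV} gives the following.

\begin{Corollary}\label{cor:main}
Let $k=\lceil2\log p\rceil$, $N\ge p^{1000k}$ and $C=1000e$. For every target, every $K\in\cK(p,s)$ and every $\varphi\in L^2(\mu)$,
\[
\Gap(P^\star)\ge\Gap(K)/C,\qquad \sigma^2(P^\star,\varphi)\le C\big(\sigma^2(K,\varphi)+\Var_\mu(\varphi)\big).
\]
\end{Corollary}

Since \eqref{eq:main} compares the forms themselves, it also transfers log-Sobolev inequalities, weak Poincar\'e inequalities and spectral profiles from $K$ to $P^\star$.

To compete with many steps we use the smallest acceptance probability of the single-proposal Metropolis kernel $P^{\mathrm{MH}}_s$,
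\begin{equation}\label{eq:a}
a=\operatorname*{ess\,inf}_{x\sim\mu}\int\Big(1\wedge\frac{\pi(y)}{\pi(x)}\Big)Q_s(x,dy).
\end{equation}

\begin{Theorem}\label{thm:T}
Let $p,T\ge1$ and $k\ge2T(1+\log p)$ be integers. Suppose that $a>0$ and $N\ge(8/a)^{4k}$. Then, for every $K\in\cK(p,s)$,
\[
\cE^{(T)}_K\le500\,\cE_{P^\star}.
\]
\end{Theorem}

The case $p=1$ and Lemma~\ref{lem:conseq} give a guaranteed return on parallel evaluations.

\begin{Corollary}\label{cor:log}
Suppose that $T=\lfloor\log N/(8\log(8/a))\rfloor\ge1$, and take $k=2T$. Then
\[
\Gap(P^\star)\ge10^{-3}\min\{1,T\Gap(P_s^{\mathrm{MH}})\},\qquad
\sigma^2(P^\star,\varphi)\le500\Big(3\Var_\mu(\varphi)+\frac{\sigma^2(P_s^{\mathrm{MH}},\varphi)}{T}\Big).
\]
\end{Corollary}

\begin{Remark}\label{rmk:a}
Let $\pi\propto e^{-\Phi}$, where $\nabla\Phi$ is $L$-Lipschitz. In the setting (pCN) assume also that $\Phi(\rho x)\le\Phi(x)$ for $0<\rho<1$. Write the proposal as its mean plus a Gaussian vector $\xi$. Then $\Phi(y)-\Phi(x)$ is at most a linear function of $\xi$ plus $L|\xi|^2/2$. The symmetry $\xi\mapsto-\xi$ and Jensen's inequality give
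\[
a\ge\tfrac12\exp(-Ls\operatorname{Tr}\cC/2),
\]
as in \cite{ALPW24}. At the usual step size $s=1/(L\operatorname{Tr}\cC)$ we thus have $a\ge1/4$, and $T\asymp\log N$ in Corollary~\ref{cor:log}. In the setting (RW) this covers every smooth potential, convex or not.
\end{Remark}

We now describe the proofs. As before, split each move $x\to y$ of $K$ at a midpoint $z$, which we now regard as the centre of a short convolutional step. There are three kinds of move.

\begin{enumerate}
\item \emph{A cloud of $p$ points around $z$ typically weighs less than $\pi(x)\vee\pi(y)$.} The other proposals then hardly compete with the pair $x,y$. The short step makes this move about $p$ times as often as Metropolis does, and no $K$ can do more.

\item \emph{The cloud is heavier, and a long step from $z$ can still find points of comparable density.} We call such a centre \emph{thick}. Reverse hypercontractivity shows that almost every long cloud started near $z$ then outweighs both $x$ and $y$. The argument of Section~\ref{sec:ideal} can be run on these clouds.

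\item \emph{The cloud is heavier, but long steps from $z$ find almost nothing.} We call such a centre \emph{thin}. This happens in the middle of a high-dimensional ball whose radius is comparable to one step. Here the long step is useless, and the short step can make a given move much less often than $K$ does. However, a walk started at a thin centre cannot keep returning to thin centres of the same level. The proposal operator restricted to them therefore has a very small norm, and this forces $f$ to be nearly constant on most of each such cloud. Gaussian isoperimetry then lets us replace the rare centres favoured by $K$ with nearby typical ones.
\end{enumerate}

Under the hypothesis of Theorem~\ref{thm:T} the third kind does not occur. The details are in Appendices~\ref{app:cloud}--\ref{app:main}.

\section{Limits of Universality}\label{sec:lower}

In this section we work in the setting (RW) with $\cC=I$.

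\subsection{The Number of Proposals}

The size of the cloud in Section~\ref{sec:finite} cannot be reduced by a better selection rule or by other random walk increments.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $p\ge400$, $T\ge1$, $d\ge T\log^2p$, $s=(\log p)/(8d)$ and $\mu=\cN(0,I_d)$. Let $P$ be a $\mu$-invariant kernel such that
\[
P(x,A\setminus\{x\})\le N\nu(A-x)\qquad\text{for all $x$ and $A$,}
\]
where $\nu$ is any probability measure on $\RR^d$. If $\cE^{(T)}_K\le C\cE_P$ for all $K\in\cK(p,s)$, then
\[
\log(N+1)\ge\frac cC\,T\log^2p.
\]
\end{Theorem}

Since $\cE_K^{(1)}\le\cE_K$, the case $T=1$ shows that $N=p^{\Theta(\log p)}$ is both necessary and sufficient for \eqref{eq:headline}. For this target $a\ge1/p$ by Remark~\ref{rmk:a}, so Theorem~\ref{thm:T} applies with $\log N=O(T\log^2p)$, which again matches.

The two logarithms have separate sources. With $p$ proposals one can afford a step variance of order $(\log p)/d$. One can also select a proposal whose squared displacement in a chosen coordinate is $\log p$ times the typical one. A kernel that dominates the whole class must match this in all $d$ coordinates at once, while $N$ proposals allow a total mean squared jump of order only $\log N$.

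\subsection{The Multiple-Try Approach}

Say that a multiple-try kernel has \emph{density-based weights} if the weight of a try $y$ from $x$ is a function of $(\pi(y),\pi(x))$ that vanishes exactly when $\pi(y)=0$. The chain stays put if all weights vanish. This covers the global weights $\pi(y)$ and the locally balanced weights $\sqrt{\pi(y)/\pi(x)}$.

\begin{Proposition}\label{prop:mtm}
Let $p=2^d$ and $s>0$. Fix any probability distribution on step sizes and numbers of tries, and let $P$ be the corresponding mixture of multiple-try kernels with density-based weights. There are a target on $\RR^d$, a kernel $K\in\cK(p,s)$ and a function $f$ such that
\[
\cE_K(f)>\tfrac13\sqrt p\;\cE_P(f).
\]
\end{Proposition}

The target is uniform on a large cube. From a corner, multiple-try Metropolis finds an interior point and then rejects it, because the reference cloud around that point is heavier than the original one. This is a scale-free form of the sticking discussed in \cite{ML17,GMZ23}. By Theorem~\ref{thm:main}, the kernel $P^\star$ of Corollary~\ref{cor:main} beats $P$ on this example by a factor of order at least $\sqrt p$.

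\section{Summary and Outlook}\label{sec:outlook}

Among reversible methods that select from Gaussian proposals, the convolutional algorithm is optimal on every target up to a constant factor and an enlargement of its cloud, and we have determined the order of that enlargement. Several questions remain.
\begin{enumerate}
\item \underline{Polynomial clouds:} For $N=p^{O(k)}$ our upper bound on the loss is of order $p^{2/k}$, while Theorem~\ref{thm:lower} only forces a loss of order $(\log p)/k$. We also do not know whether a polynomial cloud dominates multiple-try Metropolis with global or locally balanced weights up to a constant.
\item \underline{Many steps without an acceptance bound:} Theorems~\ref{thm:ideal} and~\ref{thm:main} assume nothing about the target, but Theorem~\ref{thm:T} depends on $a$. It is open whether this dependence can be removed.
\item \underline{Beyond reversible selection:} Our results do not cover non-reversible rules or gradient-based proposals. Nor do they cover parallel schemes that combine evaluations instead of selecting one \cite{GZ25,PZ26}, which achieve polynomial speed-ups on smooth targets.
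\end{enumerate}

\appendix

\section{Rigorous Proofs}\label{sec:proofs}

Fix $s>0$ and measure time in half steps:
\[
R_j=Q_{js/2},\qquad \cE_j^N=\cE_{P^N_{js}}(f),\qquad\text{so that}\qquad R_2=Q_s,\qquad 2\cE_{P^\star}(f)=\cE_1^N+\cE_k^N .
\]
All the quadratic forms we compare are continuous on $L^2(\mu)$, so in Appendices~\ref{app:ideal}--\ref{app:main} we take $f$ bounded and Borel. We write $\Delta f=f(x)-f(y)$, and $\Psi$ for the standard normal distribution function.

\subsection{Proof of Lemma~\ref{lem:conseq}}

Since $1-\lambda^T\le\min\{2,T(1-\lambda)\}$ on $[-1,1]$, we have for all $f,g$
\[
\cE_{K^T}(f)\le2\cE_{K^T}(f-g)+2\cE_{K^T}(g)\le4\|f-g\|^2+2T\cE_K(g).
\]
Similarly $\Var_\mu(f)\le2\|f-g\|^2+2\cE_K(g)/\Gap(K)$ when $\Gap(K)>0$. Minimizing over $g$ gives the first two claims. For the third, split $\Cov_\mu(\varphi,f)=\Cov_\mu(\varphi,f-g)+\Cov_\mu(\varphi,g)$ and use \eqref{eq:KV} for $K$ to get
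\[
2\Cov_\mu(\varphi,f)-\frac1C\big(\|f-g\|^2+T\cE_K(g)\big)\le C\Var_\mu(\varphi)+\frac C{2T}\big(\sigma^2(K,\varphi)+\Var_\mu(\varphi)\big).
\]
Take the supremum over $g$ and $f$, and use \eqref{eq:KV} for $P$. \qed

\subsection{Four Properties of the Proposals}

Let $\gamma=\cN(0,\cC)$ and $U_\rho F(\xi)=\int F(\rho\xi+\sqrt{1-\rho^2}\,\xi')\gamma(d\xi')$ for $\rho\in[0,1]$. Then $U_\rho U_{\rho'}=U_{\rho\rho'}$, and $U_\rho$ has norm $\rho$ on the mean zero functions in $L^2(\gamma)$. We use three classical inequalities. They are dimension-free and hold on Hilbert space.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{Nel73,Bog98}. If $q\ge1$ and $\rho^2(2q-1)\le1$, then $\|U_\rho F\|_{L^{2q}(\gamma)}\le\|F\|_{L^2(\gamma)}$.
\item \emph{Reverse hypercontractivity} \cite{Bor82,MORSS06}. If $F,G\ge0$ and $0<r\le1-\rho$, then $\int G\,U_\rho F\,d\gamma\ge(\int F^rd\gamma)^{1/r}(\int G^rd\gamma)^{1/r}$.
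\item \emph{Isoperimetry} \cite{Bor75,Bog98}. If $A,B$ are Borel and $B\supseteq A+\{\cC^{1/2}h:|h|\le r\}$, then $\gamma(B)\ge\Psi(\Psi^{-1}(\gamma(A))+r)$.
\end{itemize}
Write $R_1(x,\cdot)=\cN(\alpha x,v\cC)$, where $0<\alpha\le1$. Call $z$ and $z'$ \emph{neighbours} if $z'-z=(v\cC)^{1/2}h$ with $|h|^2\le2\log p$.

\begin{Lemma}\label{lem:gauss}
Let $x\in X$ and let $F:X\to[0,1]$ be Borel.
\begin{enumerate}
\item[(i)] Let $k>1$ and $1\le q\le(k+1)/2$. If $0\le w\le p$ and $R_1w(x)\le1$, then for bounded $G$,
\[
\int\big(R_{k-1}G(z)-R_kG(x)\big)^2w(z)\,R_1(x,dz)\le p^{1/q}\,\frac{2q-1}{k}\,R_k(G^2)(x).
\]
\item[(ii)] If $0<i\le j$, $R_{i+j}F(x)\ge\delta>0$ and $\beta>0$, then $R_i(x,\{R_jF<\beta^3\delta^4\})\le\beta$.
\item[(iii)] If $z,z'$ are neighbours, then $R_1F(z')\ge p^{-2}(R_1F(z))^2$. If $A,B$ are Borel and $B$ contains all neighbours of all points of $A$, then $R_1(x,B)\ge\frac12\min\{1,pR_1(x,A)\}$.
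\item[(iv)] For every Borel $H\subseteq X^2$ there is a Borel $b:X\to[0,1]$ with $R_1(z,\cdot)^{\otimes2}(H)=R_{1/2}b(z)$ for all $z$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $Z\sim R_i(x,\cdot)$ and $W\sim R_j(Z,\cdot)$. After centring and scaling, $(Z,W)$ is a pair of $\gamma$-distributed vectors with correlation $\rho$. Here $\rho^2=i/(i+j)$ in the setting (RW), and $\rho^2=(e^{is/2}-1)/(e^{(i+j)s/2}-1)\le i/(i+j)$ in the setting (pCN).

(i) Take $(i,j)=(1,k-1)$, so that $\rho^2(2q-1)\le(2q-1)/k\le1$. The norm of $w$ in $L^{q/(q-1)}(R_1(x,\cdot))$ is at most $p^{1/q}$. By H\"older's inequality the left side is at most $p^{1/q}\|U_\rho\bar G\|^2_{L^{2q}(\gamma)}$, where $\bar G$ is $G-R_kG(x)$ in the scaled variable. Hypercontractivity bounds this norm by $\|U_{\rho\sqrt{2q-1}}\bar G\|_{L^2(\gamma)}\le\rho\sqrt{2q-1}\,\|\bar G\|_{L^2(\gamma)}$.

(ii) Now $\rho\le2^{-1/2}<3/4$. Let $B=\{R_jF<\beta^3\delta^4\}$ and $\theta=R_i(x,B)$. Reverse hypercontractivity with $r=1/4$, and $F^{1/4}\ge F$, give $\theta^4\delta^4\le\EE[\one_B(Z)F(W)]\le\theta\beta^3\delta^4$. Hence $\theta\le\beta$.

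(iii) By the Cameron--Martin formula, the density of $R_1(z,\cdot)$ with respect to $R_1(z',\cdot)$ has second moment at most $e^{2\log p}=p^2$. The first claim follows from the Cauchy--Schwarz inequality and $F^2\le F$. For the second, put $r=\sqrt{2\log p}$ and $u=\Psi^{-1}(R_1(x,A))$, so that $R_1(x,B)\ge\Psi(u+r)$. If $u+r\ge0$, this is at least $1/2$. Otherwise, since $\Psi(u)e^{u^2/2}$ is increasing,
\[
\Psi(u+r)\ge e^{(u^2-(u+r)^2)/2}\Psi(u)\ge e^{r^2/2}\Psi(u)=p\Psi(u).
\]

(iv) Let $W,W'$ be independent with law $R_1(z,\cdot)$. The difference $W-W'$ is independent of the average $(W+W')/2\sim\cN(\alpha z,v\cC/2)$, and its law does not depend on $z$. So the probability of $H$ is the expectation of a fixed $[0,1]$-valued function of the average. In the setting (RW) the average has law $R_{1/2}(z,\cdot)$. In the setting (pCN), dividing the average by $(\alpha^2+v/2)^{1/2}$ gives the law $R_\theta(z,\cdot)$, where $\alpha^{2\theta}=2\alpha^2/(1+\alpha^2)\le\alpha$. Thus $\theta\ge1/2$, and we use $R_\theta=R_{1/2}R_{\theta-1/2}$.
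\end{proof}

\subsection{Proof of Theorem~\ref{thm:ideal}}\label{app:ideal}

We first insert midpoints into the moves of $K\in\cK(p,s)$. The measure $\cM(dx,dy)=\mu_0(dx)R_2(x,dy)$ is symmetric. Off the diagonal, $\mu(dx)K(x,dy)$ is symmetric and is at most $p\pi(x)\cM(dx,dy)$. It therefore has a symmetric density $\kappa$ with respect to $\cM$ satisfying
\begin{equation}\label{eq:kappa}
\kappa(x,y)\le p\,\big(\pi(x)\wedge\pi(y)\big).
\end{equation}
This observation is \cite[Theorem 1]{PZ25}. Define
\[
\Gamma(dx,dz,dy)=\kappa(x,y)\,\mu_0(dz)R_1(z,dx)R_1(z,dy).
\]
Then $\Gamma$ is symmetric in $x$ and $y$, and $2\cE_K(f)=\int(\Delta f)^2d\Gamma$. By \eqref{eq:kappa}, and because $K$ is a Markov kernel, the $(x,z)$-marginal of $\Gamma$ has the form
\begin{equation}\label{eq:w}
\mu(dx)\,w_x(z)\,R_1(x,dz),\qquad 0\le w_x\le p,\qquad R_1w_x(x)\le1\quad\text{for $\mu$-a.e.\ $x$.}
\end{equation}

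Let $c(z')$ be the conditional expectation of $f(x)$ given $z'$ under $\mu(dx)R_k(x,dz')$, and put $G_x=c-f(x)$. The kernel $P^\infty_{ks}$ resamples $x$ given $z'$, so $\cE_k^\infty=\int R_k(G_x^2)(x)\,\mu(dx)$. Set $g=R_kc$ and $u=R_{k-1}c$. Jensen's inequality gives $\|f-g\|^2\le\cE_k^\infty$. Take $q=1+\log p$, so that $p^{1/q}\le e$ and $(2q-1)/k\le1/T$. By symmetry, \eqref{eq:w} and Lemma~\ref{lem:gauss}(i),
\[
\cE_K(g)\le2\int(u(z)-g(x))^2\,d\Gamma\le\frac{2e}T\,\cE_k^\infty .
\]
Since $1+2e\le7$, the first assertion follows. The second follows from Lemma~\ref{lem:conseq}. \qed

\subsection{Estimates for a Single Cloud}\label{app:cloud}

For $\lambda>0$ define
\[
m_j(z,\lambda)=\int\Big(1\wedge\frac{\pi(y)}\lambda\Big)R_j(z,dy).
\]
This function is continuous and nonincreasing in $\lambda$, and it tends to $0$ as $\lambda\to\infty$. It satisfies $m_j(z,2\lambda)\ge m_j(z,\lambda)/2$ and $R_im_j(\cdot,\lambda)=m_{i+j}(\cdot,\lambda)$.

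\begin{Lemma}\label{lem:cloud}
Let $j,N\ge1$ be integers.
\begin{enumerate}
\item[(i)] $\cE_j^N$ is nondecreasing in $N$, and $\int(\pi(x)\wedge\pi(y))(\Delta f)^2d\cM\le4\cE_1^1$.
\item[(ii)] We have
\[
\int(\pi(x)\wedge\pi(y))(\Delta f)^2\,\one\big\{m_1(z,\pi(x)\vee\pi(y))\le\tfrac1{2N}\big\}\,\mu_0(dz)R_1(z,dx)R_1(z,dy)\le\frac{12}N\,\cE_1^N .
\]
\item[(iii)] There is a bounded Borel function $c=c_{j,N}$ such that
\begin{equation}\label{eq:light}
\iint(f(x)-c(z))^2\,\one\{Nm_j(z,\pi(x))\ge5\}\,\mu(dx)R_j(x,dz)\le16\,\cE_j^N .
\end{equation}
Moreover, if $Nm_j(z,\lambda)\ge5$, then each of the sets
\[
\{\pi\ge\lambda/(8N),\ f\ge c(z)\}\qquad\text{and}\qquad\{\pi\ge\lambda/(8N),\ f\le c(z)\}
\]
has $R_j(z,\cdot)$-measure at least $1/(8N)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Under $\EE_z$ let $W_0,\dots,W_N$ be independent with law $R_j(z,\cdot)$. Write $\pi_i=\pi(W_i)$, $f_i=f(W_i)$ and $\Sigma=\pi_1+\dots+\pi_N$, and set $0/0=0$. Reversibility of $R_j$ and exchangeability give
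\begin{equation}\label{eq:form}
\cE_j^N=\frac12\int\EE_z\Big[\frac{\pi_0\sum_{i=1}^N\pi_i(f_i-f_0)^2}{\pi_0+\Sigma}\Big]\mu_0(dz)
=\int\EE_z\Big[\min_{b\in\RR}\frac1{N+1}\sum_{i=0}^N\pi_i(f_i-b)^2\Big]\mu_0(dz).
\end{equation}

(i) The average on the right of \eqref{eq:form} is the mean of the averages over index sets of any smaller fixed size, and the minimum of a mean is at least the mean of the minima. This proves monotonicity. For the second claim use $\pi_0\pi_1/(\pi_0+\pi_1)\ge(\pi_0\wedge\pi_1)/2$.

(ii) The first expression in \eqref{eq:form} equals $\frac N2\int\EE_z[\pi_0\pi_1(f_1-f_0)^2/(\pi_0+\Sigma)]\,\mu_0(dz)$. Condition on $W_0,W_1$, put $\lambda=\pi_0\vee\pi_1$, and suppose that $m_1(z,\lambda)\le1/(2N)$. If $\sum_{i\ge2}\pi_i\ge\lambda$, then $\sum_{i\ge2}(1\wedge\pi_i/\lambda)\ge1$, and by Markov's inequality this has probability at most $1/2$. Otherwise $\pi_0+\Sigma\le3\lambda$, so that $\pi_0\pi_1/(\pi_0+\Sigma)\ge(\pi_0\wedge\pi_1)/3$.

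(iii) Choose $J\in\{1,\dots,N\}$ with probabilities $\pi_i/\Sigma$, taking $J=1$ if $\Sigma=0$. Let $c(z)$ be the smallest median of $f_J$. If $Nm_j(z,\lambda)\ge5$, then $e^{-u}\le1-u/2$ on $[0,1]$ gives
\begin{equation}\label{eq:heavy}
\PP_z(\Sigma<\lambda)\le e\,\EE_z\exp\Big(-\sum_{i=1}^N\big(1\wedge\pi_i/\lambda\big)\Big)\le e^{1-5/2}<\frac14 .
\end{equation}
By \eqref{eq:form}, $\cE_j^N\ge\frac14\int\EE_z[\pi_0(f_J-f_0)^2\one\{\Sigma\ge\pi_0\}]\,\mu_0(dz)$. Given $W_0$, we have $|f_J-f_0|\ge|c(z)-f_0|$ with probability at least $1/2$. If $Nm_j(z,\pi_0)\ge5$, this event and $\{\Sigma\ge\pi_0\}$ both hold with probability at least $1/4$. This proves \eqref{eq:light}.

Finally, \eqref{eq:heavy} gives $\PP_z(f_J\ge c(z),\ \Sigma\ge\lambda)\ge1/4$, while $\PP_z(\pi_J<\lambda/(8N),\ \Sigma\ge\lambda)\le1/8$ by the definition of $J$. So $W_J$ lies in the first of the two sets with probability at least $1/8$, and a union bound over the $N$ indices gives the claim. The second set is treated in the same way.
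\end{proof}

\subsection{The Three Kinds of Move}

Fix integers $k\ge2$ and $n\ge1$, and a number $\delta>0$. The \emph{level} of a centre $z$ is
\[
\ell(z)=\sup\{\lambda>0:\ m_1(z,\lambda)\ge1/(2n)\}\in[0,\infty),\qquad \sup\emptyset=0.
\]
If $\ell(z)>0$, then $m_1(z,\ell(z))=1/(2n)$. For every $z$,
\begin{equation}\label{eq:above}
m_1(z,\lambda)<\frac1{2n}\quad\text{for }\lambda>\ell(z),\qquad\text{and hence}\qquad R_1(z,\{\pi>\ell(z)\})\le\frac1{2n}.
\end{equation}
A centre with $\ell(z)>0$ is \emph{thick} if $m_{2k-1}(z,\ell(z))\ge\delta$, and \emph{thin} otherwise.

Let $\Gamma_0$ be the restriction of $\Gamma$ to $\{\pi(x)\vee\pi(y)>\ell(z)\}$. Let $\Gamma_1$ and $\Gamma_2$ be its restrictions to the triples with $\pi(x)\vee\pi(y)\le\ell(z)$ and $z$ thick or thin, respectively. Since $\Gamma$ charges only triples with $\pi(x),\pi(y)>0$, we have $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$. Each part is symmetric in $x$ and $y$.

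\begin{Lemma}\label{lem:G0}
We have $\int(\Delta f)^2d\Gamma_0\le(12p/n)\,\cE_1^n$, and the $x$-marginal of $\Gamma_0$ is at most $\frac p{2n}\mu$.
\end{Lemma}

\begin{proof}
The first claim follows from \eqref{eq:kappa}, \eqref{eq:above} and Lemma~\ref{lem:cloud}(ii). For the second, fix $(x,z)$ and integrate $\kappa(x,y)/\pi(x)$ against $R_1(z,dy)$ over the $y$ allowed in $\Gamma_0$. The result is at most $p\,m_1(z,\pi(x))$ if $\pi(x)>\ell(z)$, and at most $p\,R_1(z,\{\pi>\ell(z)\})$ otherwise. Both are at most $p/(2n)$ by \eqref{eq:above}.
\end{proof}

\begin{Lemma}\label{lem:G1}
Let $1\le q\le(k+1)/2$ and $N\ge5(2pk)^3\delta^{-4}$. There is a bounded function $g$ with
\[
\|f-g\|^2\le16\,\cE_k^N,\qquad \int(\Delta g)^2d\Gamma_1\le256\,p^{1/q}\,\frac qk\,\cE_k^N .
\]
\end{Lemma}

\begin{proof}
Let $c=c_{k,N}$ and $\beta=1/(2pk)$. For $\pi(x)>0$ define
\[
G_x(z')=(c(z')-f(x))\,\one\{Nm_k(z',\pi(x))\ge5\},\qquad g(x)=f(x)+R_kG_x(x).
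\]
By \eqref{eq:light},
\begin{equation}\label{eq:Gx}
\|f-g\|^2\le\int R_k(G_x^2)(x)\,\mu(dx)\le16\,\cE_k^N .
\end{equation}

For a thick centre $z$ let $E_z=\{z':Nm_k(z',\ell(z))\ge5\}$. Apply Lemma~\ref{lem:gauss}(ii) at $z$, with $(i,j)=(k-1,k)$ and $F=1\wedge\pi/\ell(z)$. Since $5/N\le\beta^3\delta^4$, it gives $R_{k-1}(z,E_z)\ge1-\beta$. Let $u(z)$ be the mean of $c$ under $R_{k-1}(z,\cdot)$ conditioned on $E_z$. Note that $u(z)$ depends on neither $x$ nor $y$.

Suppose that $\pi(x)\le\ell(z)$. Then $G_x=c-f(x)$ on $E_z$, so $u(z)-f(x)$ is the conditional mean of $G_x$ on $E_z$. For any event $E$ of probability at least $1-\beta\ge1/2$,
\[
\big(\EE[G\mid E]-\EE G\big)^2=\frac{\Cov(G,\one_E)^2}{\PP(E)^2}\le2\beta\,\EE G^2 .
\]
Therefore
\[
(u(z)-g(x))^2\le2\big(R_{k-1}G_x(z)-R_kG_x(x)\big)^2+4\beta\,R_{k-1}(G_x^2)(z).
\]
Integrate against $\Gamma_1$, using \eqref{eq:w}. We bound the first term by Lemma~\ref{lem:gauss}(i) and the second by $w_x\le p$. With \eqref{eq:Gx} this gives
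\[
\int(u(z)-g(x))^2d\Gamma_1\le\Big(2p^{1/q}\frac{2q-1}k+\frac2k\Big)16\,\cE_k^N\le64\,p^{1/q}\frac qk\,\cE_k^N .
\]
By symmetry the same bound holds with $y$ in place of $x$, and the lemma follows.
\end{proof}

For the thin centres we assume $p\ge2$ and fix the parameters
\begin{equation}\label{eq:param}
n=p,\qquad n'=20p^4,\qquad \eta=(8pn')^{-2},\qquad \varepsilon=\frac{\eta^4}{128pn'},\qquad \delta=\frac{\varepsilon^{2k-2}}{4p}.
\end{equation}

\begin{Lemma}\label{lem:G2}
Under \eqref{eq:param} we have $\int(\Delta f)^2d\Gamma_2\le195\,\cE_1^{n'}$.
\end{Lemma}

\begin{proof}
Let $c=c_{1,n'}$. For a thin centre $z$, let $\lambda(z)$ be the largest element of $2^{\mathbb Z}$ not exceeding $\ell(z)/(8n')$. Let $I(z)$ be the set of $u\in\RR$ for which both
\[
\{\pi\ge\lambda(z),\ f\ge u\}\qquad\text{and}\qquad\{\pi\ge\lambda(z),\ f\le u\}
\]
have $R_1(z,\cdot)$-measure at least $\eta$. This is a compact interval, and we write $|I(z)|$ for its length. We will use
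\begin{equation}\label{eq:tri}
|\Delta f|\le\operatorname{dist}(f(x),I(z))+|I(z)|+\operatorname{dist}(f(y),I(z)).
\end{equation}

\emph{Step 1: neighbours of a thin centre.} We claim that every neighbour $z'$ of a thin centre $z$ satisfies
\begin{equation}\label{eq:nb}
n'm_1(z',\ell(z))\ge5\qquad\text{and}\qquad c(z')\in I(z).
\end{equation}
Indeed, Lemma~\ref{lem:gauss}(iii) gives $m_1(z',\ell(z))\ge p^{-2}(2p)^{-2}=5/n'$. By Lemma~\ref{lem:cloud}(iii), the two sets above with $u=c(z')$ then have $R_1(z',\cdot)$-measure at least $1/(8n')$. By Lemma~\ref{lem:gauss}(iii) again, they have $R_1(z,\cdot)$-measure at least $\eta$. In particular $I(z)$ is nonempty.

\emph{Step 2: the distances.} Fix $x$ with $\pi(x)>0$, and fix $r>0$. Put
\begin{align*}
A&=\{z\text{ thin}:\ \ell(z)\ge\pi(x),\ \operatorname{dist}(f(x),I(z))^2>r\},\\
B&=\{z':\ n'm_1(z',\pi(x))\ge5,\ (f(x)-c(z'))^2>r\}.
\end{align*}
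By \eqref{eq:nb}, $B$ contains all neighbours of all points of $A$. So \eqref{eq:w} and Lemma~\ref{lem:gauss}(iii) give, for $\mu$-a.e.\ $x$,
\[
\int_Aw_x(z)\,R_1(x,dz)\le\min\{1,pR_1(x,A)\}\le2R_1(x,B).
\]
Integrating over $r$ and against $\mu(dx)$, and using \eqref{eq:light}, we obtain
\begin{equation}\label{eq:dist}
\int\operatorname{dist}(f(x),I(z))^2\,d\Gamma_2\le32\,\cE_1^{n'}.
\end{equation}

\emph{Step 3: the proposal operator on thin centres.} Fix $\lambda\in2^{\mathbb Z}$, and let $D$ be the set of thin centres with $\lambda(z)=\lambda$. We claim that
\begin{equation}\label{eq:norm}
\|\one_DR_{1/2}\|^2_{L^2(\mu_0)\to L^2(\mu_0)}\le\varepsilon .
\end{equation}
If $z,z'\in D$, then $\ell(z)\le2\ell(z')$, so $m_1(z',\ell(z))\ge1/(4p)$. Thus for each $z\in D$ we have $\one_D\le4p\,m_1(\cdot,\ell(z))$. Since $z$ is thin,
\[
R_{2k-2}\one_D(z)\le4p\,m_{2k-1}(z,\ell(z))<4p\delta=\varepsilon^{2k-2}.
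\]
Consider the self-adjoint operator $S=\one_DR_1\one_D=(\one_DR_{1/2})(\one_DR_{1/2})^*$. Its power $S^{2k-2}$ is a symmetric nonnegative kernel with $S^{2k-2}1\le\one_DR_{2k-2}\one_D\le\varepsilon^{2k-2}$. The Schur test gives $\|S\|^{2k-2}=\|S^{2k-2}\|\le\varepsilon^{2k-2}$, which is \eqref{eq:norm}.

\emph{Step 4: the lengths.} Keep $\lambda$ and $D$ as in Step 3. For $r>0$ let
\[
H=\{(x,y):\ \pi(x)\wedge\pi(y)\ge\lambda,\ (\Delta f)^2>r\},
\]
and take $b$ from Lemma~\ref{lem:gauss}(iv). Then $\int b^2d\mu_0\le\int b\,d\mu_0=\cM(H)\le1/\lambda$. If $z\in D$ and $|I(z)|^2>r$, then the definition of $I(z)$, applied at its two endpoints, gives $R_{1/2}b(z)\ge\eta^2$. By Chebyshev's inequality and \eqref{eq:norm},
\[
\mu_0\{z\in D:\ |I(z)|^2>r\}\le\varepsilon\eta^{-4}\cM(H).
\]
Integrating over $r$ gives
\[
\int_D|I(z)|^2\mu_0(dz)\le\varepsilon\eta^{-4}\int(\Delta f)^2\,\one\{\pi(x)\wedge\pi(y)\ge\lambda\}\,d\cM .
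\]
By \eqref{eq:kappa}, the $z$-marginal of $\Gamma_2$ is at most $p\ell(z)\mu_0(dz)\le16pn'\lambda(z)\mu_0(dz)$. Multiply the last display by $16pn'\lambda$ and sum over $\lambda\in2^{\mathbb Z}$. The powers of two not exceeding a number $u$ sum to at most $2u$, so Lemma~\ref{lem:cloud}(i) gives
\begin{equation}\label{eq:length}
\int|I(z)|^2d\Gamma_2\le32pn'\varepsilon\eta^{-4}\int(\pi(x)\wedge\pi(y))(\Delta f)^2d\cM\le128pn'\varepsilon\eta^{-4}\,\cE_1^1=\cE_1^1\le\cE_1^{n'}.
\end{equation}
Squaring \eqref{eq:tri} and using \eqref{eq:dist}, its counterpart for $y$, and \eqref{eq:length} gives the constant $3(32+1+32)=195$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:T}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the parameters \eqref{eq:param} and $q=(k+1)/2$. We have $\varepsilon^{-1}=2560\cdot160^8p^{45}\le p^{115}$. Hence $N\ge p^{1000k}$ exceeds both $n'$ and
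\[
5(2pk)^3\delta^{-4}\le2^{14}k^3p^{7}p^{920(k-1)}.
\]
Take $g$ from Lemma~\ref{lem:G1}. The $x$- and $y$-marginals of $\Gamma_1$ are at most $\mu$, so
\[
\int(\Delta f)^2d\Gamma_1\le6\|f-g\|^2+3\int(\Delta g)^2d\Gamma_1\le864\,p^{2/k}\,\cE_k^N .
\]
Add the bounds of Lemmas~\ref{lem:G0} and~\ref{lem:G2}, and use monotonicity in the number of proposals:
\[
2\cE_K(f)\le(12+195)\,\cE_1^N+864\,p^{2/k}\,\cE_k^N\le1728\,p^{2/k}\,\cE_{P^\star}(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
Take $n=pT$, $\delta=a^{k-1}/(2n)$ and $q=1+\log p$. Let $F_\lambda=1\wedge\pi/\lambda$. For $\pi(x)>0$ we have $F_\lambda(y)\ge(1\wedge\pi(y)/\pi(x))F_\lambda(x)$. So \eqref{eq:a} gives $R_2F_\lambda\ge aF_\lambda$ outside a $\mu_0$-null set that does not depend on $\lambda$. By invariance of $\mu_0$, for $\mu_0$-a.e.\ $z$ this set is also null for $R_j(z,\cdot)$, for every integer $j\ge1$. For such $z$ we have $m_{j+2}(z,\lambda)\ge a\,m_j(z,\lambda)$ for all $\lambda$. If $\ell(z)>0$, it follows that
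\[
m_{2k-1}(z,\ell(z))\ge a^{k-1}m_1(z,\ell(z))=\delta .
\]
Thus the thin centres form a null set, and $\Gamma_2=0$.

Since $2T\le k$ and $p\le e^{k/2}$, we have $5(2pk)^3\delta^{-4}\le40(pk)^7a^{-4k}\le(8/a)^{4k}\le N$. In particular $N\ge n$. Take $g$ from Lemma~\ref{lem:G1}. Then
\[
T\int(\Delta g)^2d\Gamma_1\le128e\,\cE_k^N\le348\,\cE_k^N,
\]
and Lemma~\ref{lem:G0} gives
\[
T\int(\Delta g)^2d\Gamma_0\le3T\int(\Delta f)^2d\Gamma_0+6T\,\frac p{2n}\,\|f-g\|^2\le36\,\cE_1^N+48\,\cE_k^N .
\]
Therefore $\|f-g\|^2+T\cE_K(g)\le18\,\cE_1^N+214\,\cE_k^N\le428\,\cE_{P^\star}(f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: the total jump of $P$.} Let $\xi\sim\mu$, and let $\xi+\zeta$ be the next state under $P$. Invariance gives $\EE|\zeta|^2=-2\EE\langle\xi,\zeta\rangle$. The law of $(\xi,\zeta)$ is at most $\mu\otimes(\delta_0+N\nu)$. For each fixed $\zeta$, the function $\exp(-\langle\xi,\zeta\rangle/2-|\zeta|^2/8)$ has $\mu$-integral one. By Jensen's inequality,
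\[
\tfrac18\EE|\zeta|^2=\EE\big[-\tfrac12\langle\xi,\zeta\rangle-\tfrac18|\zeta|^2\big]\le\log(N+1).
\]
In terms of the coordinate functions $x_i$, this says
\begin{equation}\label{eq:esjd}
\sum_{i=1}^d\cE_P(x_i)\le4\log(N+1).
\end{equation}

\emph{Step 2: a competitor that favours one coordinate.} Write $x=(x_1,x')$, and let $\mu'$ be the standard Gaussian law of $x'$. Let $q_s$ denote the density of $Q_s$ in the relevant dimension. Put $h^2=s\log p=(\log^2p)/(8d)$, so that $Th^2\le1$. In the first coordinate use the sub-Markov density
\[
A_1(x_1,y_1)=\frac{\Psi'(1)}{2h\,\Psi'(x_1)}\,\one\{|x_1|\le1,\ |y_1|\le1,\ |x_1-y_1|\le h\}.
\]
It is reversible for $\cN(0,1)$. It is at most $\sqrt p\,q_s(x_1,y_1)$, because $e^{h^2/(2s)}=\sqrt p$ and $\sqrt s/(2h)\le\Psi'(0)$.

In the other coordinates let $r(x',\cdot)$ be the density of $\cN(\sqrt{1-s}\,x',sI)$, which is $\mu'$-reversible. Let $\Lambda=\log(r/q_s)$. Under $\mu'(dx')r(x',y')dy'$, the mean of $\Lambda(x',y')$ is $(d-1)(1-\sqrt{1-s})^2/(2s)\le sd/2$, and its negative part has mean at most $1/e$. Let $A'$ be the restriction of $r$ to the symmetric set on which both $\Lambda(x',y')$ and $\Lambda(y',x')$ are at most $\frac12\log p$. By Markov's inequality, the symmetric measure $\omega(dx',dy')=\mu'(dx')A'(x',y')dy'$ has mass
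\[
\theta\ge1-\frac{2sd+4/e}{\log p}\ge\frac12 .
\]
Let $K$ have density $A_1(x_1,y_1)A'(x',y')$ off the diagonal, and let it stay put with the remaining probability. Then $K\in\cK(p,s)$.

\emph{Step 3: the progress of $K$.} Given $g\in L^2(\mu)$, put $\bar g(u)=\theta^{-1}\int g(u,x')\,\omega(dx',dy')$. The two marginals of $\omega$ are equal and are at most $\mu'$. So Jensen's inequality gives
\[
\|x_1-g\|^2\ge\frac{\Psi'(1)}2\int(u-\bar g(u))^2du,\qquad
\cE_K(g)\ge\frac{\Psi'(1)}{8h}\iint_{|u-u'|\le h}(\bar g(u)-\bar g(u'))^2du\,du',
\]
where $u,u'$ range over $[-1,1]$. Divide the segment from $u$ to $u'$ into $j=\lceil2/h\rceil$ equal pieces. The map from $(u,u')$ to the endpoints of a given piece has Jacobian $1/j$, so the Cauchy--Schwarz inequality gives
\[
\iint(\bar g(u)-\bar g(u'))^2du\,du'\le j^3\iint_{|u-u'|\le h}(\bar g(u)-\bar g(u'))^2du\,du' .
\]
Also, $\frac83=\iint(u-u')^2\le12\int(u-\bar g(u))^2+3\iint(\bar g(u)-\bar g(u'))^2$. Hence $\|x_1-g\|^2+h^{-2}\cE_K(g)\ge c'$ for an absolute constant $c'>0$. Multiplying by $Th^2\le1$ shows that $\cE_K^{(T)}(x_1)\ge c'Th^2$.

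The same construction applies to every coordinate, so $C\cE_P(x_i)\ge c'Th^2$ for all $i$. Summing over $i$ and using \eqref{eq:esjd} gives $4C\log(N+1)\ge c'T(\log^2p)/8$. \qed

\subsection{Proof of Proposition~\ref{prop:mtm}}

Let $\mu$ be uniform on $S=[0,L]^d$, let $E=[0,r]^d$, and take $f=\one_E$. We let $r\to0$ first and then $L\to\infty$.

Consider one multiple-try kernel, with $n$ tries of density $q_t$. All tries in $S$ have the same weight. Given a selected try $y$, let $B$ be the number of the other $n-1$ tries that fall in $S$. Let $B'$ be the number of the $n-1$ reference points drawn from $y$ that fall in $S$. The acceptance probability is $1\wedge(1+B)/(1+B')$, and $B'$ is binomial with success probability $Q_t(y,S)$. So the density of a move from $x$ to $y\in S$ is
\[
n\,q_t(x,y)\,\EE\Big[\frac1{1+B}\wedge\frac1{1+B'}\Big]\le n\,q_t(x,y)\,\EE\frac1{1+B'}\le\frac{q_t(x,y)}{Q_t(y,S)} .
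\]
The probability of moving is therefore at most $1\wedge\int_Sq_t(x,y)/Q_t(y,S)\,dy$, whatever the value of $n$. This bound is continuous in $x$. At $x=0$, with $L'=L/\sqrt t$, the integral equals
\[
\Big(\int_0^{L'}\frac{\Psi'(u)}{\Psi(u)-\Psi(u-L')}\,du\Big)^d\longrightarrow\Big(\int_0^\infty\frac{\Psi'(u)}{\Psi(u)}\,du\Big)^d=(\log2)^d\qquad\text{as }L\to\infty .
\]
The convergence is dominated because the denominator is at least $\Psi(L')-1/2$. Averaging over $(t,n)$ and using bounded convergence, we get
\[
\limsup_{L\to\infty}\ \limsup_{r\to0}\frac{\cE_P(f)}{\mu(E)}\le(\log2)^d\le p^{-1/2}.
\]

Now let $K$ have density $\frac p2q_s(x,y)$ when $x,y\in S$ and exactly one of them lies in $E$, and let it stay put otherwise. As $r\to0$, its probability of moving tends uniformly to $\frac p2(\Psi(L/\sqrt s)-\frac12)^d<\frac12$ on $E$, and uniformly to $0$ off $E$. So $K\in\cK(p,s)$ for small $r$, and $\cE_K(f)/\mu(E)\to1/2$ in the same iterated limit. Since $1/2>1/3$, the claim holds for a large $L$ and a small $r$. \qed

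\end{document}
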